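\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Aa}{\mathcal{A}_\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\noindent\textsc{Proof of #1}\ }

\begin{document}

\centerline{\Large\bf Long Excursions of Stationary Chi-Square Processes}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: We study the probability that a stationary chi-square process stays above a level $v$ throughout a long interval. For $m\ge2$ independent and identically distributed Gaussian components with continuous paths, it decays exponentially if and only if the components have a bounded spectral density $S$. The rate at high levels is then asymptotic to $v/(2\operatorname{ess\,sup}S)$. If $S$ is continuous, positive and asymptotic to $c|\lambda|^{-1-\alpha}$, we prove that the rate exists at every level, and we determine its second term, which has order $v^{1/(2+\alpha)}$. For $m=1$ the same expansion holds with $S(0)$ in place of $\max S$. The difference comes from rotation: if in addition $S$ peaks only at $\pm\omega$, then during a long high excursion the normalized Gaussian vector moves locally along a great circle with angular speed $\omega$.

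\section{Introduction}

Let $X_1,\ldots,X_m$ be independent copies of a centered stationary Gaussian process with continuous paths and covariance function $r$. Put $\vk X=(X_1,\ldots,X_m)$ and
\begin{equation}\label{zeta}
\zeta(t)=|\vk X(t)|^2=\sum_{i=1}^mX_i^2(t),\qquad L_T(v)=\int_0^T\vk 1(\zeta(t)\ge v)\,dt .
\end{equation}
A typical high excursion of $\zeta$ is well understood. If $1-r(t)\sim C|t|^\alpha$ as $t\to0$, it lasts for a time of order $v^{-1/\alpha}$; see \cite{Berman,Albin,Pit}. D\c{e}bicki, Hashorva and Ji \cite{DHJ} derive this picture from a conditional limit theorem for perturbed chi-square risks, and extend it to components running at different speeds. In their limit the direction of $\vk X$ does not move, and only the Gaussian perturbation along that direction matters. The recent sojourn results for vector-valued processes in \cite{DHM,ISN} also concern shrinking time scales.

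In this paper we ask how likely a {\it long} excursion is, and what it looks like. The main object is
\begin{equation}\label{pT}
p_T(v)=\pk{\zeta(t)\ge v\ \text{for all }t\in[0,T]},\qquad T\to\infty .
\end{equation}
Questions about such durations go back to Rice's work on fading \cite{Rice} and to Slepian's one-sided barrier problem \cite{Slepian}.

For one Gaussian process the answer is governed by the spectral density $S(\lambda)=\int r(t)e^{-i\lambda t}dt$ near the origin; see \cite{FFN}. A spectral gap there gives decay at least as fast as $e^{-CT^2}$ \cite{FFJNN}. Feldheim, Feldheim and Mukherjee \cite{FFM} prove that an exponential rate exists when the spectral measure has a positive density at the origin and satisfies a mild moment condition. The high-level rate $v/(2S(0))$ appears in \cite{AMS}, where $v\to\infty$ before $T\to\infty$, and in the physics literature \cite{Sire}. The scalar theory makes essential use of the convexity of a half-line. For $m\ge2$ the set $\{|\vk x|^2\ge v\}$ is connected and not convex, and we know of no corresponding results outside the Markov case.

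We show that for $m\ge2$ the origin of the spectrum plays no special role. Suppose that $S$ is continuous and positive, and that $S(\lambda)\sim c|\lambda|^{-1-\alpha}$ at infinity for some $\alpha>0$. Then $\theta(v)=-\lim_{T\to\infty}T^{-1}\ln p_T(v)$ exists, and
\begin{equation}\label{intro}
\theta(v)=\frac{v}{2\sigma}+\Aa\Bigl(\frac{cv}{\sigma^2}\Bigr)^{\frac1{2+\alpha}}(1+o(1)),\quad v\to\infty,
\qquad
\sigma=\begin{cases}S(0),&m=1,\\ \max S,&m\ge2.\end{cases}
\end{equation}
Here $\Aa$ depends only on $\alpha$. It plays for long excursions the part that the Pickands constant plays for short ones. For the Ornstein--Uhlenbeck process the second term is the familiar Airy correction, compare \cite{FS}. In the present generality it appears to be new even for $m=1$. The maximum of $S$ enters because the vector rotates at the frequency where $S$ peaks, although the conditioning concerns only its length. For $m\ge2$ the first-order result needs no assumption beyond continuity of the paths.

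Section 2 contains the model and the main results, which are discussed in Section 3. Section 4 treats the time-changed processes of \cite{DHJ}, a randomly forced oscillator and Rayleigh fading. The proofs are in Section 5, and the Appendix deals with the constant $\Aa$.

\section{Model Description and Main Results}

Let $\{X_i(t),t\in\R\}$, $1\le i\le m$, be independent centered stationary Gaussian processes with continuous paths and positive variances. Write their covariances as $r_i(t)=\int e^{i\lambda t}\mu_i(d\lambda)$. We call $S_i$ the spectral density if $\mu_i(d\lambda)=S_i(\lambda)d\lambda/(2\pi)$. With the notation of \eqref{zeta} and \eqref{pT}, set
$$
\underline\theta(v)=\liminf_{T\to\infty}\frac{-\ln p_T(v)}T,\qquad
\overline\theta(v)=\limsup_{T\to\infty}\frac{-\ln p_T(v)}T,
$$
and write $\theta(v)$ when the two agree. If the components are identically distributed we drop the index $i$ from $r_i,\mu_i,S_i$. We then put $S^*=\operatorname{ess\,sup}S$ if $\mu$ is absolutely continuous, and $S^*=\infty$ otherwise.

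The first result holds for every spectral measure.

\begin{theo}\label{T1}
Let $m\ge2$ and let the components be identically distributed.

i) If $S^*=\infty$, then $\theta(v)=0$ for all $v>0$. If $S^*<\infty$, then $0<\underline\theta(v)\le\overline\theta(v)<\infty$ for all $v>0$.

ii) Let $v\to\infty$ and $x\to\infty$, with $T\ge x$ and $\ln(T/x)=o(v)$. Then
$$
\frac{-\ln\pk{L_T(v)\ge x}}{vx}\to\frac1{2S^*}.
$$
\end{theo}

Note that $\pk{L_T(v)\ge T}=p_T(v)$. For finer results we use the following conditions on a component $X_i$.

\medskip
\noindent{\bf Assumption A}: $X_i$ has a continuous, strictly positive spectral density, and $S_i(\lambda)\sim c|\lambda|^{-1-\alpha}$ as $|\lambda|\to\infty$ for some $c,\alpha>0$.

\medskip
\noindent{\bf Assumption B}: $X_i(t)=\int g_i(t-s)\,dW_i(s)$, where $W_i$ is a Brownian motion, $g_i\in L^2(\R)$, and $g_i(t)=O(|t|^{-1-\gamma})$ as $|t|\to\infty$ for some $\gamma>0$.

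\medskip
For $\alpha<2$, Assumption A implies $r_i(0)-r_i(t)\sim C|t|^\alpha$ with $c=2C\Gamma(1+\alpha)\sin(\pi\alpha/2)$. It holds for $r_i(t)=e^{-|t|^\alpha}\cos(at)$ with $\alpha<2$ and for all Mat\'ern covariances. Assumption B also covers analytic examples such as $r_i(t)=e^{-t^2}$.

\begin{theo}\label{T2}
Let $m\ge1$. Suppose that all components satisfy Assumption A, or that all satisfy Assumption B. Their laws may differ. Then $\theta(v)$ exists for every $v>0$. The function $\theta$ is either identically infinite, or finite and locally Lipschitz on $(0,\infty)$.
\end{theo}

To define the constant in \eqref{intro}, let $W$ be a standard Brownian motion and let
$$
R(t)=\frac1{\Gamma((\alpha+1)/2)}\int_0^t(t-s)^{(\alpha-1)/2}\,dW(s)
$$
be the Riemann--Liouville process. Put
\begin{equation}\label{A}
\Aa=-\lim_{L\to\infty}\frac1L\ln\sup_{\phi\in C[0,L]}\E\Bigl\{e^{-\int_0^L(R+\phi)\,dt}\,\vk1(R+\phi\ge0\text{ on }[0,L])\Bigr\}.
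\end{equation}
We show in the Appendix that the limit exists in $(0,\infty)$, and that $\mathcal A_1=2^{-1/3}|a_1|\approx1.856$, where $a_1$ is the first zero of the Airy function. Our principal result is the following.

\begin{theo}\label{T3}
Let the components be identically distributed and satisfy Assumption A. Put $\sigma=S(0)$ if $m=1$, and $\sigma=S^*$ if $m\ge2$. Then, as $v\to\infty$,
$$
\theta(v)=\frac v{2\sigma}+\kappa(v)(1+o(1)),\qquad \kappa(v):=\Aa\Bigl(\frac{cv}{\sigma^2}\Bigr)^{\frac1{2+\alpha}} .
$$
\end{theo}

Next we describe the direction and the height of the process during a long excursion.

\begin{theo}\label{T4}
Let $m\ge2$, and let the components be identically distributed and satisfy Assumption A. Condition on $\{\zeta\ge v\text{ on }[0,T]\}$.

i) Suppose that $S$ attains its maximum only at $\pm\omega$, where $\omega\ge0$. Let $\tau$ be uniform on $[0,T]$ and independent of $\vk X$. As $v,T\to\infty$ at arbitrary relative speeds,
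$$
\bigl\{v^{-1/2}\vk X(\tau+t),\,t\in\R\bigr\}\ \stackrel d\to\ \bigl\{\vk O_1\cos\omega t+\vk O_2\sin\omega t,\,t\in\R\bigr\}
$$
in the topology of locally uniform convergence. Here $(\vk O_1,\vk O_2)$ is a uniformly distributed orthonormal pair in $\R^m$.

ii) For every $\eps>0$ and all sufficiently large $v$, the conditional probability of
$$
\Bigl|\frac{\sqrt v}{S^*\kappa(v)}\cdot\frac1T\int_0^T\bigl(\sqrt{\zeta(t)}-\sqrt v\bigr)\,dt-\frac2{2+\alpha}\Bigr|>\eps
$$
tends to $0$ as $T\to\infty$.
\end{theo}

\section{Discussions}

The reason for \eqref{intro} can be seen from the inequality
\begin{equation}\label{demod}
|\vk X(t)|\ge Y(t):=X_1(t)\cos\omega t+X_2(t)\sin\omega t .
\end{equation}
The process $Y$ is stationary and Gaussian, with spectral density $(S(\lambda-\omega)+S(\lambda+\omega))/2$. Its value at the origin is $S(\omega)$. Thus two degrees of freedom suffice to move any frequency to the origin. Theorem \ref{T3} says that, to two orders, no other motion of the direction does better, however large $m$ is.

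In a typical high excursion $\sqrt\zeta$ exceeds $\sqrt v$ by an amount of order $v^{-1/2}$. By Theorem \ref{T4}, in a long one the mean excess has the larger order $v^{-\alpha/(4+2\alpha)}$. The second term of $\theta(v)$ is the cost of keeping the path at this distance from the sphere.

For $m\ge2$ and $S$ with zeros, but otherwise as in Assumption A, the expansion of Theorem \ref{T3} still holds for both $\underline\theta$ and $\overline\theta$. We verify this at the end of its proof. We do not prove that $\theta$ exists for every bounded spectral density, and we have no closed form for $\Aa$ when $\alpha\ne1$.

\section{Applications}

\underline{\bf Time-changed chi-square processes}: Consider the model of \cite{DHJ} with given speeds $0<\Theta_1\le\cdots\le\Theta_m$, that is, $\zeta(t)=\sum_{i=1}^mX_i^2(\Theta_it)$. The slowest component has the highest spectral peak, $S^*/\Theta_1$. When this peak is away from the origin, it can be fully used only together with a second component of the same speed.

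\begin{prop}\label{P1}
Let $m\ge2$, and let $X_1,\ldots,X_m$ be as in Theorem \ref{T4} i). The exponent $\theta(v)$ of the time-changed process exists. If $\omega=0$ or $\Theta_1=\Theta_2$, then $\theta(v)/v\to\Theta_1/(2S^*)$ as $v\to\infty$. In all other cases
$$\liminf_{v\to\infty}\theta(v)/v>\Theta_1/(2S^*).$$
\end{prop}

\noindent\underline{\bf A randomly forced oscillator}: Let the $X_i$ be independent stationary solutions of $X''+2dX'+X=2\sqrt d\,\dot W$, with $0<d<1/\sqrt2$. Then $S(\lambda)=4d/((\lambda^2-1)^2+4d^2\lambda^2)$. Hence $\alpha=3$, $c=4d$, $\omega=\sqrt{1-2d^2}$ and $1/S^*=d(1-d^2)$. For $m=1$ we get $\theta(v)\sim v/(8d)$, while for $m\ge2$
$$
\theta(v)=\frac{d(1-d^2)}2\,v+\mathcal A_3\bigl(4d^3(1-d^2)^2v\bigr)^{1/5}(1+o(1)).
$$
Weak damping therefore makes long high excursions rarer on the line and more likely in the plane.

\medskip
\noindent\underline{\bf Rayleigh fading}: In Clarke's model \cite{Clarke} the received power is $\zeta$, with $m=2$ and $r$ the Bessel function $J_0$. The density $S(\lambda)=2(1-\lambda^2)^{-1/2}\vk1(|\lambda|<1)$ is unbounded. By Theorem \ref{T1}, the probability of no fade below $v$ during $[0,T]$ is $e^{-o(T)}$ for every $v$. No approximation with exponentially distributed times between fades can reproduce this tail.

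\section{Proofs}

Throughout, $u=\sqrt v$, $A_T(u)=\{|\vk X|\ge u\text{ on }[0,T]\}$ and $\|x\|_T=\sup_{[0,T]}|x|$. The letter $C$ denotes positive constants. We use the Cameron--Martin formula, Anderson's inequality, log-concavity of Gaussian measures, and the Gaussian isoperimetric and concentration inequalities; see \cite{Bog}. If the covariance of a continuous Gaussian process is a sum of two covariances, then the process is distributed as a sum of two independent continuous Gaussian processes with these covariances. Combining such splittings with small ball bounds is an idea we take from \cite{FFN,FFM}.

Let $\HH$ be the Cameron--Martin space of the process at hand. For a scalar stationary process and $q\in L^2(\mu;\mathbb C)$, the real and imaginary parts of $h(t)=\int e^{i\lambda t}q(\lambda)\mu(d\lambda)$ lie in $\HH$. Their squared norms add up to $\|h\|_\HH^2:=\int|q|^2d\mu$. If $S^*<\infty$, then
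\begin{equation}\label{L2}
\|h\|_\HH^2=\frac1{2\pi}\int\frac{|\hat h|^2}S\,d\lambda,\qquad \|h\|_{L^2(\R)}^2\le S^*\|h\|_\HH^2 .
\end{equation}
Under Assumption A fix $s\in(1/2,1)$ with $2s\le1+\alpha$, and put
$[h]_I^2=\iint_{I^2}|h(t)-h(t')|^2|t-t'|^{-1-2s}dt\,dt'$.
Plancherel's formula and the fractional Sobolev embedding on an interval $I$ give
\begin{equation}\label{Sob}
[h]_\R^2\le C\|h\|_\HH^2,\qquad |h(t)-h(t')|^2\le C|t-t'|^{2s-1}[h]_I^2,\quad t,t'\in I .
\end{equation}

For a continuous centered stationary Gaussian process $Z$, scalar or vector-valued, put $b_Z(\delta)=-\ln\pk{\|Z\|_1\le\delta}$. This is finite, and it tends to $0$ as $\delta\to\infty$. By the Gaussian correlation inequality \cite{Royen}, symmetric convex events are positively correlated. Hence
\begin{equation}\label{ball}
\pk{\|Z\|_T\le\delta}\ge e^{-\lceil T\rceil b_Z(\delta)} .
\end{equation}
If $Z$ has compactly supported spectrum, then
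\begin{equation}\label{band}
b_Z(\delta)=O(\ln^2\delta),\qquad\delta\to0 .
\end{equation}
Indeed, for scalar $Z$ we have $\|Z\|_1\le\delta$ as soon as $|Z^{(k)}(0)|\le\delta k!\,2^{-k-1}$ for all $k\ge0$. The standard deviation of $Z^{(k)}(0)$ is at most $C^{k+1}$. So this event has probability at least $\prod_k\pk{|N(0,1)|\le 2^k\delta/C'}$ for some $C'$, which gives \eqref{band}. A vector is treated componentwise.

\begin{lem}\label{shift}
i) Let a scalar process have spectral density $S$, and let $\omega$ be a Lebesgue point with $S(\omega)>0$. Let $f\ge0$ be continuous on $[0,1]$ and let $\eta>0$. For large $T$ there is $h\in\HH+i\HH$, real if $\omega=0$, such that
$$
\operatorname{Re}\bigl(e^{-i\omega t}h(t)\bigr)\ge f(t/T)\ \text{ on }[0,T],\qquad \|h\|_\HH^2\le\frac T{S(\omega)}\Bigl(\int_0^1f^2+\eta\Bigr).
$$
ii) In the setting of Theorem \ref{T1} there are $\vk h_T\in\HH$ with $|\vk h_T|\ge1$ on $[0,T]$ and $\limsup_{T\to\infty}\|\vk h_T\|_\HH^2/T\le1/S^*$.
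\end{lem}

\proofof{Lemma \ref{shift}} Choose a real Schwartz function $\chi$ such that $\hat\chi$ has compact support, $\chi>f$ on $[0,1]$, and $\int_\R\chi^2<\int_0^1f^2+\eta$. Take $q(\lambda)=T\hat\chi(T(\lambda-\omega))/S(\omega)$. Then, uniformly in $t$,
$$
e^{-i\omega t}h(t)=\frac1{2\pi}\int e^{iyt/T}\hat\chi(y)\frac{S(\omega+y/T)}{S(\omega)}\,dy=\chi(t/T)+o(1).
$$
Similarly $\|h\|_\HH^2\sim T\int\chi^2/S(\omega)$, which proves i).

For ii) take $\vk h_T=(\operatorname{Re}h,\operatorname{Im}h,0,\ldots,0)$. If $\mu$ is absolutely continuous, use i) with $f=1$, letting $S(\omega)\to S^*$ and $\eta\to0$ slowly. Otherwise there is $\omega$ with $T\mu(J_T)\to\infty$, where $J_T=[\omega-1/T,\omega+1/T]$. Then $q=2\cdot\vk1_{J_T}/\mu(J_T)$ gives $|h|\ge2\cos1>1$ on $[0,T]$ and $\|h\|_\HH^2=4/\mu(J_T)=o(T)$. \QED

\proofof{Theorem \ref{T1}} For $K>0$, the Cameron--Martin formula and \eqref{ball} give
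$$
p_T(v)\ge\pk{\|\vk X-(u+K)\vk h_T\|_T\le K}\ge\exp\Bigl(-\tfrac12(u+K)^2\|\vk h_T\|_\HH^2-\lceil T\rceil b_{\vk X}(K)\Bigr).
$$
So $\overline\theta(v)<\infty$. If $S^*=\infty$, letting $T\to\infty$ and then $K\to\infty$ gives $\theta(v)=0$. Since $\pk{L_T(v)\ge x}\ge p_x(v)$, the choice $K=1$ also gives the lower bound on the probability in ii).

Now let $S^*<\infty$. The functional $\int_0^T(u-|\vk X|)_+dt$ vanishes on $A_T(u)$ and has mean $aT$ with $a>0$. By \eqref{L2} it is $\sqrt{TS^*}$-Lipschitz along $\HH$. Concentration gives $\underline\theta(v)\ge a^2/(2S^*)$.

Finally, fix $\eps\in(0,1)$ and put $\Psi=\|(|\vk X|-\eps u)_+\|_{L^2[0,T]}$. This functional is $\sqrt{S^*}$-Lipschitz along $\HH$, and $\E\Psi^2\le CTe^{-\eps^2v/C}=o(x)$. On $\{L_T(v)\ge x\}$ we have $\Psi\ge(1-\eps)\sqrt{vx}$. Hence
$$\pk{L_T(v)\ge x}\le\exp\bigl(-(1-\eps-o(1))^2vx/(2S^*)\bigr),$$
and we let $\eps\to0$. \QED

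The next lemma replaces log-concavity in proving continuity with respect to the level. A plain dilation of $\vk X$ is in general singular with respect to its law, so we dilate only the part of the path that lies outside a convex set.

\begin{lem}\label{dil}
For every continuous centered Gaussian process $\vk X$, all $u,T>0$ and $\eps\in(0,1]$,
$$
\pk{A_T((1+\eps/2)u)}\ge\bigl(\tfrac12\pk{A_T(u)}\bigr)^{1+10\eps}\,\pk{\|\vk X\|_T\le u/4}^{10\eps}.
$$
\end{lem}

\proofof{Lemma \ref{dil}} By continuity of paths we may replace $[0,T]$ by a finite set of times. Then $\vk X$ is a linear function of $y\in\R^n$, which has the standard Gaussian law $\gamma_n$. Let $A=\{y:\min_t|\vk X(t)|\ge u\}$ and $K=\{y:\max_t|\vk X(t)|\le u/2\}$. We may assume $\gamma_n(A)>0$. Let $\Pi$ be the Euclidean projection onto the closed convex set $K$, and put
$$
\Phi(y)=y+\eps(y-\Pi y),\qquad d(y)=\dist(y,K/2).
$$
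For $y\in A$, the path associated with $\Phi(y)$ has length at least $(1+\eps)u-\eps u/2$ at each time. Since $\Pi$ is $1$-Lipschitz, $|\Phi(y)-\Phi(y')|\ge|y-y'|$. Thus $\Phi$ is injective and does not decrease volumes.

The function $f=\frac12\dist(\cdot,K)^2$ is convex with gradient $y-\Pi y$. Hence $\langle y,y-\Pi y\rangle\le f(2y)=2d(y)^2$. Also $|y-\Pi y|\le d(y)$. It follows that $|\Phi(y)|^2\le|y|^2+5\eps d(y)^2$, and so for every $\rho>0$
$$
\gamma_n(\Phi(A))\ge e^{-5\eps\rho^2/2}\,\gamma_n(A\cap\{d\le\rho\}).
$$
By \cite{Maurey}, $\int e^{d^2/4}d\gamma_n\le1/\gamma_n(K/2)$. Choose $\rho$ with $e^{-\rho^2/4}=\gamma_n(A)\gamma_n(K/2)/2$. Then $\gamma_n(d>\rho)\le\gamma_n(A)/2$, and the claim follows. \QED

\proofof{Theorem \ref{T2}} Write $\overline\vartheta(u)=\overline\theta(u^2)$ and $\underline\vartheta(u)=\underline\theta(u^2)$. These functions are nondecreasing. By Lemma \ref{dil} and \eqref{ball},
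$$
\overline\vartheta((1+\eps/2)u)\le(1+10\eps)\overline\vartheta(u)+10\eps\, b_{\vk X}(u/4).
$$
So $\overline\vartheta$ is identically infinite, or finite and locally Lipschitz. It therefore suffices to prove
\begin{equation}\label{almost}
\overline\vartheta(u')\le\underline\vartheta(u)\qquad\text{for }0<u'<u .
\end{equation}

{\it Under Assumption A.} Let $w$ be a smooth, even, compactly supported, positive definite function with $w(0)=1$. The covariance $r_i(t)w(t/n)$ has spectral density $(2\pi)^{-1}\int S_i(\lambda-y/n)\hat w(y)dy$. The ratio $S_i(\lambda-y/n)/S_i(\lambda)$ is at most $C(1+|y|)^{C}$, and for each $y$ it tends to $1$ uniformly in $\lambda$. Hence for every $\eta>0$ there is a process $\vk X'$ with compactly supported covariances and with $S_i'\le S_i\le(1+\eta)S_i'$.

Let $\vk X'$ have range of dependence less than $n$. Then $a(T)=-\ln\pk{|\vk X'|\ge u\text{ on }[0,T]}$ is nondecreasing and satisfies $a(T+T'+n)\ge a(T)+a(T')$. So $a(T)/T$ has a limit $\vartheta'(u)\in[0,\infty]$. We can write
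$$\vk X\stackrel d=\vk X'+\vk Y,\qquad \sqrt{1+\eta}\,\vk X'\stackrel d=\vk X+\vk Y',$$
with independent summands, where $\vk Y$ and $\vk Y'$ have spectral densities at most $\eta S_i$. Put $u_1=(u-\delta)/\sqrt{1+\eta}$. Anderson's inequality and \eqref{ball} yield, for small $\delta>0$,
$$
\overline\vartheta(u_1-\delta)\le\vartheta'(u_1)+b_{\vk X}(\delta/\sqrt\eta)\le\underline\vartheta(u)+2b_{\vk X}(\delta/\sqrt\eta).
$$
Letting $\eta\to0$ and then $\delta\to0$ proves \eqref{almost}.

{\it Under Assumption B.} Put $\delta=(u-u')/2$, fix $\eps\in(0,1)$, and let $D=(1+2\eps)T$. For $0\le k<N$ let $J_k=[kD,kD+T]$, and let $I_k$ be its open $\eps T$-neighbourhood. The $I_k$ are disjoint. On $J_k$ write $\vk X=\vk X^k+\vk Y^k$, where $\vk X^k$ uses the noise in $I_k$ and $\vk Y^k$ uses the remaining noise. Put $V_k=\sup_{J_k}|\vk Y^k|$.

We claim that $\E V_0\to0$ as $T\to\infty$. On a unit subinterval of $J_0$, Jensen's inequality bounds $\E\sup|\vk Y^0|$ by
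$$\E\bigl\|\E\{\vk X\mid\text{noise outside }[-\eps T,1+\eps T]\}\bigr\|_1 .$$
This tends to $0$ by reverse martingale convergence. The variances of $\vk Y^0$ are $O(T^{-1-2\gamma})$, so taking the maximum over $\lceil T\rceil$ subintervals adds $O((T^{-1-2\gamma}\ln T)^{1/2})$. The claim follows.

Shifting the noise by $\psi\in L^2$ changes $\sum_kV_k$ by at most $\int G|\psi|$, where
$$G(t)=C\sum_k\dist(t,J_k)^{-1-\gamma}\vk1(t\notin I_k).$$
Here $\sup G\le CT^{-1-\gamma}$ and $\int G\le CNT^{-\gamma}$, so $\int G^2\le CNT^{-1-2\gamma}$. For large $T$ and all $N$, concentration gives
$$\pk{\textstyle\sum_kV_k\ge\eps\delta N}\le e^{-NT^{1+2\gamma}/C}.$$
The events $\{|\vk X^k|\ge u-\delta\text{ on }J_k\}$ are independent and have a common probability $q$. Since $\vk X^0$ and $\vk Y^0$ are independent, $q\le2\pk{A_T(u')}$ for large $T$. On $A_{ND}(u)\cap\{\sum_kV_k<\eps\delta N\}$ at least $(1-\eps)N$ of these events occur. Thus
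$$\pk{A_{ND}(u)}\le2^Nq^{(1-\eps)N}+e^{-NT^{1+2\gamma}/C}.$$
Letting $N\to\infty$, we obtain
$$
\underline\vartheta(u)\ge\frac1D\min\bigl\{-(1-\eps)\ln\pk{A_T(u')}-2\ln2,\ T^{1+2\gamma}/C\bigr\}.
$$
Take the upper limit as $T\to\infty$ and let $\eps\to0$. This gives \eqref{almost}. \QED

We turn to the second-order term. Put $\nu=2/(2+\alpha)$. For $p,T>0$ and a continuous scalar process $Z$ define
$$
F_{p,T}(y)=e^{-p\int_0^Ty\,dt}\,\vk1(y\ge0\text{ on }[0,T]),\qquad
\Lambda_{p,T}(Z)=\sup_{\phi\in C[0,T]}\E F_{p,T}(Z+\phi).
$$
Write $\Lambda_L=\Lambda_{1,L}(R)$, so that $\ln\Lambda_L\sim-\Aa L$. If $Z'$ is independent of $Z$, then for $\delta>0$
\begin{equation}\label{mono}
e^{-2p\delta T}\,\pk{\|Z'\|_T\le\delta}\,\Lambda_{p,T}(Z)\le\Lambda_{p,T}(Z+Z')\le\Lambda_{p,T}(Z).
\end{equation}
The right inequality follows by conditioning on $Z'$, and the left one by replacing $\phi$ with $\phi+\delta$.

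For $a\ge0$ let $k_a(t)=t^{(\alpha-1)/2}e^{-at}/\Gamma((\alpha+1)/2)$ and $R_a(t)=\int_0^tk_a(t-y)dW(y)$. Thus $R_0=R$. For $a>0$ the process $Z_a(t)=\int_{-\infty}^tk_a(t-y)dW(y)$ is stationary, with spectral density $M_a(\lambda)=(a^2+\lambda^2)^{-(1+\alpha)/2}$. Since $R_a(\ell\,\cdot)\stackrel d=\ell^{\alpha/2}R_{a\ell}$, we have for $c'>0$
\begin{equation}\label{scale}
\Lambda_{p,T}(\sqrt{c'}R_a)=\Lambda_{1,T/\ell}(R_{a\ell}),\qquad\ell=(p\sqrt{c'})^{-\nu}.
\end{equation}

\begin{lem}\label{low}
Let $Y$ be a scalar centered stationary Gaussian process with a continuous spectral density $S_Y$. Suppose that $S_Y(0)=\sigma>0$ and $S_Y(\lambda)\sim c|\lambda|^{-1-\alpha}$. Then, as $v\to\infty$,
$$
\limsup_{T\to\infty}\frac{-\ln\pk{Y\ge u\text{ on }[0,T]}}T\le\frac v{2\sigma}+\kappa(v)(1+o(1)).
$$
\end{lem}

\proofof{Lemma \ref{low}} Fix $\eps\in(0,1)$. Put $p=u/\sigma$, $c'=(1+\eps)c$ and $\kappa'=(1+\eps)\kappa(v)$.

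{\it Step 1.} We show that for large $u$, and then all large $T$,
\begin{equation}\label{step1}
\Lambda_{p,T}(Y)>e^{-\kappa'T}.
\end{equation}
The Laplace transforms of $k_1$ and $k_0$ have ratio $(z/(z+1))^{(1+\alpha)/2}$, whose modulus is at most $1$ for $\operatorname{Re}z>0$. So convolution with $k_1$ equals a contraction of $L^2(\R_+)$ followed by convolution with $k_0$. Hence the covariance of $R$ dominates that of $R_1$. By \eqref{mono} and \eqref{scale},
$$
\Lambda_{p,T}(\sqrt{c'}R_1)\ge\Lambda_{p,T}(\sqrt{c'}R)=\exp\bigl(-(1+\eps)^{\nu/2}\kappa(v)T+o(T)\bigr).
$$
The process $V=Z_1-R_1$ is independent of $R_1$, and the variances of $V(t)$ and $V'(t)$ tend to $0$ as $t\to\infty$. The correlation inequality over unit intervals gives $\pk{\sqrt{c'}\|V\|_T\le1/p}=e^{-o(T)}$. By \eqref{mono}, replacing $R_1$ with $Z_1$ costs at most a factor $e^{-2T-o(T)}$.

Now write $S_Y=\min(S_Y,c'M_1)+(S_Y-c'M_1)_+$. The first part is dominated by $c'M_1$, and the second has compact support. By \eqref{mono} with $\delta=1/p$, \eqref{ball} and \eqref{band},
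$$\Lambda_{p,T}(Y)\ge e^{-CT\ln^2p}\Lambda_{p,T}(\sqrt{c'}Z_1).$$
Since $\nu<1$ and $\ln^2p=o(\kappa(v))$, we obtain \eqref{step1}.

{\it Step 2.} Let $T'=(1+\eps)T$. Choose $\phi_0$ such that $F=F_{p,T'}(Y+\phi_0)$ has $\E F\ge e^{-\kappa'T'}$. Let $Q$ be the probability measure with density $F/\E F$. This density is bounded, so $\bar y=\E_QY$ belongs to $\HH$. Put $\phi=\phi_0+\bar y$, and note that $\phi\ge0$ on $[0,T']$.

Let $h\in\HH$ and $g=h-\bar y$, and let $\xi_g$ be the linear functional of $Y$ associated with $g$. Then $\E_Q\xi_g=\langle g,\bar y\rangle_\HH$. By the Cameron--Martin formula and Jensen's inequality,
\begin{align}
\pk{Y+\phi\ge h\text{ on }[0,T']}
&=\E F\cdot\E_Q\exp\Bigl(p\int_0^{T'}(Y+\phi_0)-\xi_g-\tfrac12\|g\|_\HH^2\Bigr)\notag\\
&\ge\exp\Bigl(-\kappa'T'+p\int_0^{T'}\phi-\tfrac12\|h\|_\HH^2\Bigr).\label{jensen}
\end{align}
Here we used $2\langle g,\bar y\rangle_\HH+\|g\|_\HH^2=\|h\|_\HH^2-\|\bar y\|_\HH^2$. Taking $h=0$ shows that $p\int_0^{T'}\phi\le\kappa'T'$.

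{\it Step 3.} Apply \eqref{jensen} to $h(\cdot-t_0)$, where $t_0\in[0,\eps T]$, and restrict the event to $[t_0,t_0+T]$. By stationarity, the same lower bound holds for $\pk{Y+\phi(\cdot+t_0)\ge h\text{ on }[0,T]}$. The map $\varphi\mapsto\pk{Y+\varphi\ge h\text{ on }[0,T]}$ is log-concave and upper semicontinuous on $C[0,T]$. So the bound also holds for any average of these translates of $\phi$.

Let $w$ be a smooth probability density supported in $[0,\eps]$, and put $\psi_T(y)=\int\phi(Ty+Tt)w(t)dt$ for $y\in[0,1]$. Since $T\int_0^1\psi_T\le\int_0^{T'}\phi$, we get
\begin{equation}\label{avg}
\frac{-\ln\pk{Y+\psi_T(\cdot/T)\ge h\text{ on }[0,T]}}T\le(1+\eps)\kappa'-p\int_0^1\psi_T+\frac{\|h\|_\HH^2}{2T}.
\end{equation}
By Step 2, $\psi_T$ and $|\psi_T'|$ are at most $C\kappa'/p$, where $C$ depends only on $w$. Take a sequence of $T$ that attains the upper limit in the lemma and along which $\psi_T$ converges uniformly to some $\psi$. Choose $h$ by Lemma \ref{shift} i), with $\omega=0$ and $f=u+\psi+\eta$. For large $T$ the event in \eqref{avg} then implies $Y\ge u$ on $[0,T]$. Letting $\eta\to0$, we bound the upper limit by
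$$
(1+\eps)\kappa'-p\int_0^1\psi+\frac1{2\sigma}\int_0^1(u+\psi)^2=\frac v{2\sigma}+(1+\eps)^2\kappa(v)+\frac1{2\sigma}\int_0^1\psi^2 .
$$
The last term is $O((\kappa'/p)^2)=o(1)$, and $\eps$ is arbitrary. \QED

The opposite bound has to allow for every motion of the direction of $\vk X$.

\begin{lem}\label{up}
In the setting of Theorem \ref{T3} let $m\ge2$. Put $\beta=(1-1/v)/\sigma$, $p=\beta u$ and $\Xi=p\int_0^T(|\vk X|-u)dt$. Fix $z>0$ and $\eps\in(0,1/4)$. For large $v$, and then all large $T$, there is an event $G$ with $\pk{G^c}\le e^{-vT/\sigma}$ and
$$
\E\bigl\{e^{-(z-1)\Xi};\,A_T(u)\cap G\bigr\}\le\exp\Bigl(-T\Bigl[\frac v{2\sigma}+(1-4\eps)z^\nu\kappa(v)\Bigr]\Bigr).
$$
\end{lem}

\proofof{Lemma \ref{up}} We first fix constants that do not depend on $v$ or $T$. Put $c'=(1-\eps)c$. By Assumption A there is $a$ with $c'M_a\le S$ on $\R$. Choose $L$ so large that
\begin{equation}\label{Lchoice}
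2(3\Lambda_L)^{1-\eps}\le e^{-(1-2\eps)\Aa L}.
\end{equation}
Let $\vk R,\vk R_a,\vk Z_a$ be the vector versions of $R,R_a,Z_a$, driven by one $m$-dimensional Brownian motion. Put $\eta=1/(10L)$, choose $K$ with $\pk{\|\vk R\|_L>K}\le\Lambda_L/2$, and put $\delta=\eta/(8K)$.

Let $\ell=(zp\sqrt{c'})^{-\nu}$, which tends to $0$ as $v\to\infty$. Let $I_1,\ldots,I_N$ be consecutive intervals of length $\Delta=L\ell$ starting at $0$, with $N=\lfloor T/\Delta\rfloor$. Call $I_j$ {\it good} if $\osc_{I_j}\vk X:=\sup_{t,t'\in I_j}|\vk X(t)-\vk X(t')|\le\delta u$. Let $G$ be the event that at least $(1-\eps)N$ of the intervals are good.

{\it Step 1: fast motion is negligible.} Put $\Psi=(\Delta\sum_j(\osc_{I_j}\vk X)^2)^{1/2}$. Then $\E\Psi\le C\sqrt T$, and $\Psi$ is $C\Delta^s$-Lipschitz along $\HH$ by \eqref{Sob}. On $G^c$ we have $\Psi\ge\delta u\sqrt{\eps T/2}$. For large $v$, concentration gives $\pk{G^c}\le\exp(-vT\Delta^{-2s}/C)\le e^{-vT/\sigma}$.

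{\it Step 2: change of measure.} The eigenvalues $\lambda_k$ of the covariance operator of $\vk X$ on $L^2([0,T];\R^m)$ are at most $\sigma$, and their sum is $mr(0)T$. By convexity,
$$
\ln\E e^{\frac\beta2\int_0^T|\vk X|^2}=-\frac12\sum_k\ln(1-\beta\lambda_k)\le\frac{\ln v}{2\sigma}\sum_k\lambda_k\le CT\ln v .
$$
Let $\widetilde\E$ denote expectation under the measure with density proportional to $e^{\frac\beta2\int_0^T|\vk X|^2}$. Since $|\vk X|^2\ge v+2u(|\vk X|-u)$,
\begin{equation}\label{tilt}
\E\bigl\{e^{-(z-1)\Xi};A_T(u)\cap G\bigr\}\le e^{-vT/(2\sigma)+CT\ln v}\ \widetilde\E\bigl\{e^{-z\Xi};A_T(u)\cap G\bigr\}.
\end{equation}
Under the new measure $\vk X$ is centered Gaussian on $[0,T]$, with the same eigenfunctions and with eigenvalues $\lambda_k/(1-\beta\lambda_k)\ge\lambda_k$. So it is distributed as $\sqrt{c'}\vk Z_a$ plus an independent continuous process.

Condition on the latter process, and on the noise of $\vk Z_a$ before $I_j$. The path on $I_j$ is then a known continuous function plus an independent copy of $\sqrt{c'}\vk R_a$. Rescale time by $\ell$ and space by $\sqrt{c'}\ell^{\alpha/2}$, and put $U=u/(\sqrt{c'}\ell^{\alpha/2})$. The conditional expectation of the factor belonging to a good interval is at most
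$$
q=\sup_{\vk\phi\in C([0,L];\R^m)}\E\bigl\{F_{1,L}(|\vk\phi+\vk R_{a\ell}|-U);\ \osc_{[0,L]}(\vk\phi+\vk R_{a\ell})\le\delta U\bigr\}.
$$
All other factors are at most $1$. Summing over the possible sets of good intervals and conditioning successively, we get
\begin{equation}\label{blocks}
\widetilde\E\bigl\{e^{-z\Xi};A_T(u)\cap G\bigr\}\le2^Nq^{(1-\eps)N}.
\end{equation}

{\it Step 3: one interval.} We show that $q\le3\Lambda_L$ for large $v$. Integration by parts gives $\|\vk R_{a\ell}-\vk R\|_L\to0$ almost surely as $\ell\to0$. So for large $v$ the event
$$B=\{\|\vk R\|_L\le K,\ \|\vk R_{a\ell}-\vk R\|_L\le\eta\}$$
has $\pk{B^c}\le\Lambda_L$. Fix $\vk\phi$ for which the integrand in $q$ does not vanish identically on $B$. As $U\to\infty$, this forces $|\vk\phi|\ge U/2$ and $\osc_{[0,L]}\vk\phi\le2\delta U$ for large $v$. Hence $\vk e=\vk\phi/|\vk\phi|$ satisfies $|\vk e(t)-\vk e(0)|\le8\delta$. We also have
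$$0\le|\vk\phi+\vk R|-|\vk\phi|-\langle\vk e,\vk R\rangle\le|\vk R|^2/(2|\vk\phi|).$$
Therefore, on $B$,
$$
\bigl|\,|\vk\phi+\vk R_{a\ell}|-|\vk\phi|-\langle\vk e(0),\vk R\rangle\bigr|\le\eta+8\delta K+K^2/U\le3\eta .
$$
On $B$ the integrand is thus at most $e^{6\eta L}F_{1,L}(\langle\vk e(0),\vk R\rangle+|\vk\phi|-U+3\eta)$. The process $\langle\vk e(0),\vk R\rangle$ has the law of $R$. Hence $q\le(e^{0.6}+1)\Lambda_L\le3\Lambda_L$.

By \eqref{Lchoice}, the right side of \eqref{blocks} is at most $e^{-(1-2\eps)\Aa LN}$. Here $LN\sim T/\ell$ as $T\to\infty$, and $\Aa/\ell\sim(1-\eps)^{\nu/2}z^\nu\kappa(v)$ as $v\to\infty$. Since $\ln v=o(\kappa(v))$, the claim follows from \eqref{tilt}. \QED

\proofof{Theorem \ref{T3}} The limit $\theta(v)$ exists by Theorem \ref{T2}. Let $m\ge2$ and choose $\omega$ with $S(\omega)=S^*$. Lemma \ref{low}, applied to the process in \eqref{demod}, gives the upper bound on $\theta(v)$. Lemma \ref{up} with $z=1$ gives the lower bound.

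Let $m=1$. The upper bound is Lemma \ref{low} with $Y=X_1$. For the lower bound put $p=u/\sigma$. Weighting the law of $X_1$ by $e^{p\int_0^TX_1}$ shifts $X_1$ by a continuous function. Hence
$$
p_T(v)=2\pk{X_1\ge u\text{ on }[0,T]}\le2\exp\Bigl(\frac{p^2}2\operatorname{Var}\int_0^TX_1-puT\Bigr)\Lambda_{p,T}(X_1).
$$
By Fej\'er's theorem the variance is $\sigma T+o(T)$, so the exponential factor is $e^{-vT/(2\sigma)+o(T)}$. Take $c',a,L,\eta,\ell,N$ as in Lemma \ref{up}, with $z=1$ and the present $p$. By \eqref{mono}, successive conditioning and \eqref{scale}, we have $\Lambda_{p,T}(X_1)\le\Lambda_{1,L}(R_{a\ell})^N$. For large $v$,
$$\Lambda_{1,L}(R_{a\ell})\le e^{2\eta L}\Lambda_L+\pk{\|R_{a\ell}-R\|_L>\eta}\le3\Lambda_L .$$
We conclude as in Lemma \ref{up}.

It remains to check the assertion of Section 3, where $m\ge2$ and $S$ may vanish. Lemma \ref{low} does not need positivity away from the origin, so the upper bound is unchanged. For large $a$, the density $\widetilde S=\max(S,cM_a/2)$ satisfies Assumption A with the same $c$, $\alpha$ and $S^*$. Moreover $\widetilde S-S$ has compact support. By \eqref{ball} and \eqref{band}, its exponent satisfies $\widetilde\theta((u-1/u)^2)\le\underline\theta(v)+O(\ln^2v)$. This gives the lower bound. \QED

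\proofof{Theorem \ref{T4}} i) Take any sequence along which $v,T\to\infty$. By Theorem \ref{T1}, $-\ln p_T(v)\sim vT/(2S^*)$. The set of paths bounded by $1$ on $[-T,2T]$ has probability at least $e^{-CT}$. Let $\eps\to0$ slowly enough. By the isoperimetric inequality, outside an event of probability $o(p_T(v))$ we can write
\begin{equation}\label{dec}
\vk X=u\vk h+\vk y,\qquad\sup_{[-T,2T]}|\vk y|\le1,\qquad\|\vk h\|_\HH^2\le(1+\eps)T/S^* .
\end{equation}
Fix any sequence of paths in $A_T(u)$ that have this form. Then $|\vk h|\ge1-1/u$ on $[0,T]$, while $\int_\R|\vk h|^2\le(1+\eps)T$ by \eqref{L2}. Consequently
\begin{equation}\label{rigid}
\int_0^T\bigl||\vk h|^2-1\bigr|\,dt=o(T),\qquad\int|\hat{\vk h}|^2\Bigl(\frac{S^*}S-1\Bigr)d\lambda=o(T).
\end{equation}
Thus $|\hat{\vk h}|^2$ has integral $o(T)$ outside any neighbourhood of $\{\pm\omega\}$. By Plancherel's formula, for each fixed $t'$,
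$$
\int_\R|\vk h(t+t')+\vk h(t-t')-2\cos(\omega t')\vk h(t)|^2dt=o(T).
$$
For each $K$, \eqref{Sob} bounds the mean over $\tau$ of $[\vk h]^2_{[\tau-K,\tau+K]}$ by $CK$. The mean of $|\vk h(\tau)|^2$ is also bounded. So the laws of $\vk h(\tau+\cdot)$ are tight in $C(\R;\R^m)$. Any limit $\vk f$ satisfies, almost surely and for all $t,t'$,
$$|\vk f(t)|=1,\qquad \vk f(t+t')+\vk f(t-t')=2\cos(\omega t')\vk f(t).$$
Hence $\vk f''=-\omega^2\vk f$. Together with $|\vk f|=1$, this shows that $\vk f$ lies in the compact set
$$\mathcal C=\{t\mapsto\vk o_1\cos\omega t+\vk o_2\sin\omega t:\ \vk o_1,\vk o_2\text{ orthonormal}\}.$$
The sequence of paths was arbitrary. Therefore the distance from $\vk X(\tau+\cdot)/u$ to $\mathcal C$ tends to $0$ in conditional probability. The conditional law is invariant under the orthogonal group, which acts transitively on $\mathcal C$. This identifies the limit.

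ii) Write $\kappa=\kappa(v)$ and assume, as we may, that $\eps<\nu$. By Lemma \ref{up} and Theorem \ref{T3}, for fixed $z>0$,
$$
\limsup_{T\to\infty}\frac1{\kappa T}\ln\E\bigl\{e^{-(z-1)\Xi}\vk1_G\mid A_T(u)\bigr\}\le1-z^\nu+o(1),\qquad v\to\infty .
$$
Also $\pk{G^c\mid A_T(u)}\to0$ as $T\to\infty$ for large $v$. Choose $z>1$ with $(z-1)(\nu-\eps/2)<z^\nu-1$. For large $v$, Markov's inequality gives $\pk{\Xi\le(\nu-\eps/2)\kappa T\mid A_T(u)}\to0$. Choosing $z<1$ with $(z-1)(\nu+\eps/2)<z^\nu-1$ treats $\{\Xi\ge(\nu+\eps/2)\kappa T\}$ in the same way. Since $p\sim\sqrt v/S^*$, the claim follows. \QED

\proofof{Proposition \ref{P1}} The $i$th component has spectral density $S_i(\lambda)=S(\lambda/\Theta_i)/\Theta_i$, so Theorem \ref{T2} applies. The inequality in \eqref{L2} holds with $\Sigma=S^*/\Theta_1$ in place of $S^*$. The last step in the proof of Theorem \ref{T1} then gives $\liminf\theta(v)/v\ge1/(2\Sigma)$. If $\omega=0$, the matching upper bound follows from Theorem \ref{T3} for the first component. If $\Theta_1=\Theta_2$, it follows from that theorem for the first two components.

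Let $\omega>0$ and $\Theta_1<\Theta_2$, and suppose that the lower limit equals $1/(2\Sigma)$. Then $-\ln p_T(v)\sim vT/(2\Sigma)$ along some sequence with $v,T\to\infty$. We obtain \eqref{dec} with $\Sigma$ in place of $S^*$, and the second relation in \eqref{rigid} becomes
$$\sum_i\int|\hat h_i|^2(\Sigma/S_i-1)\,d\lambda=o(T).$$
For $i\ge2$ we have $\max S_i<\Sigma$, so $\int h_i^2=o(T)$. As in the proof of Theorem \ref{T4}, there is a limit $\vk f$ with $|\vk f|=1$, $f_i=0$ for $i\ge2$, and $f_1''=-(\Theta_1\omega)^2f_1$. Such an $f_1$ has zeros, which is a contradiction. \QED

\section{Appendix}

We first show that \eqref{A} defines a number in $(0,\infty)$. The argument follows that of Li and Linde \cite{LL98} for small ball constants. Given the noise up to time $L$, the process $R(L+\cdot)$ is a known continuous function plus an independent copy of $R$. Hence $\Lambda_{L+L'}\le\Lambda_L\Lambda_{L'}$, and the limit exists and equals $\sup_L(-L^{-1}\ln\Lambda_L)$.

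The variable $\xi=\int_0^LR\,dt$ is Gaussian, and
$$\Lambda_L\le\sup_y\E\{e^{-(\xi+y)};\xi+y\ge0\}\le(2\pi\operatorname{Var}\xi)^{-1/2}.$$
This is less than $1$ for large $L$, so $\Aa>0$. For every $\alpha>0$ it is known that $\pk{\|R\|_1\le\delta}\ge\exp(-C\delta^{-2/\alpha})$ for $\delta\le1$; see \cite{LL99,LS}. Taking $\phi=1$ and rescaling gives $\Lambda_L\ge e^{-2L}\pk{\|R\|_L\le1}\ge e^{-CL}$ for $L\ge1$. So $\Aa<\infty$.

To find $\mathcal A_1$, apply Theorem \ref{T3} with $m=1$ and $r(t)=e^{-|t|}$, for which $c=\sigma=2$. For this Ornstein--Uhlenbeck process, $\theta(v)$ is the lowest Dirichlet eigenvalue of $-d^2/dx^2+x^2/4-1/2$ on $(u,\infty)$. With $x=u+y$ the potential becomes $v/4-1/2+uy/2+y^2/4$. The operator $-d^2/dy^2+uy/2$ on $(0,\infty)$ has lowest Dirichlet eigenvalue $|a_1|(u/2)^{2/3}$. Testing with its ground state shows that the nonnegative term $y^2/4$ adds $O(u^{-2/3})$. Thus $\mathcal A_1(v/2)^{1/3}\sim|a_1|(v/4)^{1/3}$, which gives $\mathcal A_1=2^{-1/3}|a_1|$.

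\end{document}
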